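# When Does Sharing Information Create Polarization?

Claude

*Autonomous unpublished manuscript*

In the Subjective Mixture Model of Haghtalab, Jackson, and Procaccia, two agents who share their sources remain as far apart as they began. We ask whether repeated sharing in a larger society can *create* polarization, and characterize the networks on which it can. If the network is reversible, up to a relabeling of its communities, polarization never exceeds a fixed multiple of its initial level. On every other network there are hypothesis classes of bounded VC dimension for which an arbitrarily small disagreement grows exponentially, until the society is permanently split into two camps that disagree on almost every input. Twelve error-minimizing agents suffice, even when their mixtures are arbitrarily close to uniform in every round.

## 1 INTRODUCTION

In 2005, residents of Boulder and Colorado Springs met in small groups, each drawn from a single city, to discuss global warming, affirmative action, and civil unions. After the discussions, participants from the two cities were further apart than before [13]. Such divergence is usually explained by segregation or by bias: people hear only from those who resemble them, or they discount evidence that they dislike [3].

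Haghtalab, Jackson, and Procaccia [8] study disagreement among learners whose information is nearly identical. In their Subjective Mixture Model, two agents train on almost even mixtures of two world views. Each recovers the view that she weights slightly more heavily, so sharing fails to bring them together. But it does not drive them apart either. All of the final disagreement was present at the start.

This suggests a different question. Suppose that a society is almost unanimous, and that its members repeatedly share their sources and adopt the hypothesis that best fits what they see. *Can sharing itself polarize them, and if so, on which networks?*

### 1.1 Our Model and Results

We iterate the Subjective Mixture Model in a society of $k$ communities. Members of community $i$ receive a fraction $W_{ij}$ of their examples from community $j$, labeled according to the current beliefs of its members. Everyone minimizes error over a common class $\mathcal F$.

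Let $\pi$ be the stationary distribution of $W$. Call $W$ *balanced* if there is a permutation $\tau$ of the communities such that

$$\pi_iW_{ij}=\pi_jW_{j\tau(i)}\qquad\text{for all } i,j. \tag{1}$$

When $\tau$ is the identity, this is reversibility, which holds for every undirected weighted network and whenever $k=2$. Condition (1) turns out to be the exact dividing line.

On a balanced network, polarization stays within a constant factor of its initial level, for every hypothesis class and for all time (Theorem 3.1).

On every unbalanced network, there are instances in which disagreement $\delta$ becomes near-total disagreement between two equal camps within $O(\ln(1/\delta))$ rounds (Theorem 4.3). The number of agents and the VC dimension are bounded independently of $\delta$. The result does not depend on tie-breaking: if agents give their own views a tiny extra weight, every choice is strictly optimal.

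Finally, we give an explicit society of twelve agents whose weights are all within $\epsilon$ of uniform. In the worst case it polarizes in $\Theta(\epsilon^{-1}\ln(1/\delta))$ rounds (Theorem 4.12). Making the agents' sources more similar therefore delays the split without limiting its size.

### 1.2 Related Work

The closest work is [8], whose mixture theorem concerns two world views and a single round. In DeGroot's averaging model [4], all of the networks considered here reach consensus. Dandekar, Goel, and Lee [3] stress the distinction between persistent and increasing disagreement, and obtain the latter by adding biased assimilation. Our agents treat all of their examples alike.

Minimizing error on a mixture amounts to choosing a weighted median in a metric space. In the weighted-median dynamics of Mei et al. [10], opinions lie on a line and their range cannot expand. Other metric spaces appear in work on coordination games [2] and iterative deliberation [1], which studies equilibria and convergence.

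The energy argument behind Theorem 3.1 is due to Goles and Olivos [6]. Poljak and Turzík [11] extended it to cyclically monotone updates with symmetric weights. Our main contribution is the converse, which to our knowledge is new. One step of its proof uses a duality between periodic orbits and the stability multipliers of Zames and Falb [14]. That idea appears in work of Kharitenko and Scherer [9], and our explicit example resembles the roots-of-unity cycles of Goujaud, Taylor, and Dieuleveut [7]. The new steps are showing that a multiplier forces Equation (1), and converting a periodic orbit into growing disagreement among learners.

## 2 PRELIMINARIES

### 2.1 Hypotheses and Disagreement

An *instance* consists of a distribution $\mathcal P$ on an input space $\mathcal X$ and a class $\mathcal F$ of hypotheses $f:\mathcal X\to\{-1,+1\}$. Write

$$\Delta(f,g):=\Pr_{x\sim\mathcal P}[f(x)\ne g(x)].$$

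For real functions on a probability space, let $\langle f,g\rangle:=\mathbb E[fg]$, so that $\langle f,g\rangle=1-2\Delta(f,g)$ for hypotheses. The world view of an agent who believes $g$ is the distribution $\mathcal D_g$ of $(x,g(x))$ with $x\sim\mathcal P$. The error of $f$ on $\mathcal D_g$ is $\Delta(f,g)$.

### 2.2 Networks and Trajectories

A *network* is a $k\times k$ row-stochastic matrix $W$ that is irreducible and aperiodic and has distinct rows. The last condition says that different communities have different sources.

Each community has $N$ members, so agents are pairs $(i,a)\in[k]\times\mathbb Z_N$. We allow a *self-weight* $\beta\in[0,1)$. Agent $u=(i,a)$ gives agent $v=(j,b)$ the weight

$$M_{uv}:=(1-\beta)W_{ij}/N+\beta\,\mathbb I(u=v).$$

A *trajectory* is a sequence of beliefs $f_u^t\in\mathcal F$, $t\ge0$, such that $f_u^{t+1}$ minimizes error on $\sum_vM_{uv}\mathcal D_{f_v^t}$. That is,

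$$f_u^{t+1}\in\operatorname*{argmin}_{f\in\mathcal F}\ \sum_vM_{uv}\,\Delta(f,f_v^t). \tag{2}$$

In a *$\xi$-approximate* trajectory, each minimum need only be attained up to an additive $\xi$.

The stationary distribution of $M$ is $\rho_{(i,a)}=\pi_i/N$. We measure polarization by the expected disagreement of two random agents:

$$\mathrm{Pol}_t:=\sum_{u,v}\rho_u\rho_v\Delta(f_u^t,f_v^t)=\frac12\,\mathbb E_x\Big[1-\Big(\sum_u\rho_uf_u^t(x)\Big)^2\Big]\le\frac12 .$$

Let $\sigma(W)\le 1$ be the norm of $W$ on the mean-zero subspace of $L^2(\pi)$, and define $\sigma(M)$ in the same way on $L^2(\rho)$. Averaging within communities is an orthogonal projection, so

$$\sigma(M)\le\beta+(1-\beta)\sigma(W). \tag{3}$$

### 2.3 Sample Complexity

If $\mathcal F$ has VC dimension $d$, then with $O(\xi^{-2}(d+\ln(1/p)))$ i.i.d. examples, every empirical error minimizer is within $\xi$ of optimal with probability at least $1-p$ [12, Theorem 6.8]. By a union bound, agents who draw $O(\xi^{-2}(d+\ln(kNH/p)))$ fresh examples per round follow a $\xi$-approximate trajectory for $H$ rounds with probability at least $1-p$. Theorems 3.1 and 4.3 are stated so that they apply to such agents.

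## 3 BALANCED NETWORKS

We begin with the networks on which a nearly unanimous society stays nearly unanimous.

**Theorem 3.1.** *Let $W$ be a balanced network. Then $\sigma(W)<1$. If $\beta=0$ or $W$ is reversible, then for every $N$, every instance, and every $\xi$-approximate trajectory,*

$$\mathrm{Pol}_t\le\frac{2(\mathrm{Pol}_0+t\xi)}{(1-\beta)(1-\sigma(W))}\qquad\text{for all }t\ge0 .$$

The proof tracks the average error of the new beliefs on the mixtures from which they were learned,

$$\Phi_t:=\sum_{u,v}\rho_uM_{uv}\,\Delta(f_u^{t+1},f_v^t).$$

The next lemma relates this quantity to polarization on any network.

**Lemma 3.2.** *Every $\xi$-approximate trajectory satisfies*

$$\frac{1-\sigma(M)}2\,(\mathrm{Pol}_t+\mathrm{Pol}_{t+1})\le\Phi_t\le\mathrm{Pol}_t+\xi .$$

*Proof.* Up to $\xi$, each agent does at least as well as she would by copying the belief of an agent drawn from $\rho$. Averaging over agents and using $\rho M=\rho$ gives the upper bound.

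For the lower bound, fix $x$. Let $F=(f_u^{t+1}(x))_u$ and $G=(f_u^t(x))_u$, with $\rho$-means $\bar F$ and $\bar G$, and let $\sigma=\sigma(M)$. Then

$$\langle F,MG\rangle_\rho\le\bar F\bar G+\sigma\sqrt{(1-\bar F^2)(1-\bar G^2)}\le1-\frac{1-\sigma}2\big[(1-\bar F^2)+(1-\bar G^2)\big],$$

where the second step applies the AM–GM inequality to both terms. The bound follows because $\Phi_t=\frac12\mathbb E_x[1-\langle F,MG\rangle_\rho]$. ∎

*Proof of Theorem 3.1.* Summing Equation (1) over $j$ gives $\pi_i=\pi_{\tau(i)}$. Applying Equation (1) twice then gives $W_{ij}=W_{\tau(i)\tau(j)}$, so $W$ commutes with the operator $S$ defined by $(S\mathbf v)_{\tau(i)}=v_i$. Equation (1) also says that the adjoint of $W$ in $L^2(\pi)$ is $WS$. Hence $W$ is normal, and $\sigma(W)$ is its spectral radius on the mean-zero subspace. By the Perron–Frobenius theorem, $\sigma(W)<1$.

Under either assumption of the theorem, $\rho_uM_{uv}=\rho_vM_{v\tau(u)}$, where $\tau(i,a):=(\tau(i),a)$ and we take $\tau$ to be the identity in the reversible case. Compare the choice of agent $u$ at time $t+2$ with the hypothesis $f_{\tau(u)}^t$:

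$$\Phi_{t+1}-\xi\le\sum_{u,v}\rho_uM_{uv}\Delta(f^t_{\tau(u)},f_v^{t+1})=\sum_{u,v}\rho_vM_{v\tau(u)}\Delta(f_v^{t+1},f^t_{\tau(u)})=\Phi_t .$$

With the upper bound of Lemma 3.2, this gives $\Phi_{t-1}\le\mathrm{Pol}_0+t\xi$ for $t\ge1$. The lower bound of the lemma and Equation (3) complete the proof. ∎

## 4 UNBALANCED NETWORKS

Without balance, communities can pursue one another's beliefs indefinitely. We first formalize this pursuit, and then use it to enlarge the set of inputs on which agents disagree.

### 4.1 Rotors and a First Example

**Definition 4.1.** A *rotor* for $W$, with period $T$ and margin $\eta>0$, consists of a finite probability space $\Omega$ and functions $P_w:\Omega\to[-1,1]$, indexed by $w\in[k]\times\mathbb Z_T$, with the following property. Setting $Q_{(i,t)}:=\sum_jW_{ij}P_{(j,t-1)}$, we have

$$\langle P_w-P_{w'},Q_w\rangle\ge\eta\qquad\text{for all }w'\ne w. \tag{4}$$

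Think of $P_{(i,t)}$ as the average opinion of community $i$ at time $t$, and of $Q_{(i,t)}$ as the average label that it has just observed. Equation (4) says that each opinion in the cycle is the unique best fit to the corresponding observations.

**Example 4.2.** For $0<\epsilon<1/3$, define a network $W^\epsilon$ on $\mathbb Z_3$ by

$$W^\epsilon_{ii}=\tfrac13,\qquad W^\epsilon_{i,i+1}=\tfrac13+\epsilon,\qquad W^\epsilon_{i,i-1}=\tfrac13-\epsilon .$$

For every multiple $T\ge16$ of four, we construct a rotor with margin $\epsilon/(2T)$ and values in $\{0,\pm\frac12,\pm1\}$.

Let $\Omega$ be the disjoint union of $\mathbb Z_{12}$ and $\mathbb Z_T$, carrying uniformly spread masses $1-\epsilon/16$ and $\epsilon/16$. Define a rounded cosine on $\mathbb Z_{12}$ by

$$(g(0),\dots,g(11))=(1,1,\tfrac12,0,-\tfrac12,-1,-1,-1,-\tfrac12,0,\tfrac12,1).$$

Assign to $w=(i,t)$ the *hour* $H=4i+3t\bmod12$. On $\mathbb Z_{12}$, let $P_w(c)=g(c-H)$. On $\mathbb Z_T$, let $P_w(c)=1$ if $(c-t)\bmod T<T/2$, and $P_w(c)=-1$ otherwise. We evaluate the left side of Equation (4) conditionally on each part.

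On $\mathbb Z_{12}$, the identities $g(c)+g(c+4)+g(c+8)=0$ and $g(c+6)=-g(c)$ give

$$Q_w(c)=\epsilon\,[g(c-H-1)+g(c-H+1)].$$

If the hour of $w'$ is at circular distance $0,1,\dots,6$ from $H$, then $\sum_cP_{w'}(c)Q_w(c)/\epsilon$ equals $12,\ 10.5,\ 6,\ 0,\ -6,\ -10.5,\ -12$, respectively. The conditional value is thus at least $\epsilon/8$ if the hours differ, and zero otherwise.

On $\mathbb Z_T$, the conditional value for $w'=(l,t+s)$ is $4(\|s+1\|-1)/T\ge-4/T$, where $\|\cdot\|$ denotes circular distance from zero. If $w'\ne w$ has the same hour as $w$, then $l=i$ and $s$ is a nonzero multiple of four in $\mathbb Z_T$, so $\|s+1\|\ge3$.

Overall, the left side of Equation (4) is at least $\epsilon/16-\epsilon/(4T)$ for different hours, and at least $(\epsilon/16)(8/T)$ for equal hours. Both bounds are at least $\epsilon/(2T)$.

### 4.2 From Near-Unanimity to Two Camps

Our main result applies to every network that Theorem 3.1 leaves out.

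**Theorem 4.3 (Main).** *Let $W$ be an unbalanced network and let $\gamma\in(0,1)$. There are an even $N$, an integer $d$, and constants $r>1$ and $\beta_0>0$ such that for every $\delta\in(0,1)$, there are an instance with a finite class of VC dimension at most $d$ and a sequence of beliefs $(f_u^t)$ satisfying the following.*

1. *Any two initial beliefs have disagreement at most $\delta$.*
2. *The sequence is a trajectory for every $\beta\in[0,\beta_0]$. In each minimization (2), every other hypothesis has error larger by at least $\beta\gamma\delta/(4N)$.*
3. *There is a partition of the agents into two camps, each containing half of every community, such that for all $t\ge\ln(1/\delta)/\ln r$, agents in the same camp have disagreement at most $\gamma$, and agents in different camps have disagreement at least $1-\gamma$.*

When $0<\beta\le\beta_0$ and $\xi<\beta\gamma\delta/(4N)$, this sequence is the only $\xi$-approximate trajectory from its initial beliefs. By Section 2.3, agents with enough samples follow it with high probability, however they break ties.

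The proof has three steps. Lemma 4.4 turns a long rotor into the required instance. Lemma 4.5 extracts a dual certificate from the absence of long rotors. Lemma 4.6 shows that only balanced networks have such a certificate.

**Lemma 4.4.** *Suppose that $W$ has a rotor with period $T\ge16/\gamma$ and margin $\eta$. Let $N$ be an even number such that $N(1+P_w(\omega))/2$ is an integer for all $w$ and $\omega$. Then the conclusion of Theorem 4.3 holds with this $N$ and*

$$r=1+\min\{\gamma\eta/12,\ 1/T\},\qquad\beta_0=\gamma(r-1)/64,\qquad d=O(\ln(kTN)).$$

Intuitively, we run the rotor on a small disputed region. Enlarging that region always increases an agent's error, because all of her sources agree outside it. But she must choose a whole hypothesis, and the one that fits best inside the region comes with a slightly larger region. The rotor ensures that she faces this trade again in the next round.

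*Proof.* Let $\kappa=\gamma/4$. An input is a triple $(c,b,y)$ with independent coordinates, where $b$ is uniform on $\mathbb Z_N$ and $y$ is uniform on $[0,1]$. The coordinate $c$ equals one of three symbols, *split*, *flip*, and *tag*, with probabilities $1-4\kappa$, $2\kappa$, and $\kappa$. With the remaining probability $\kappa$, it is drawn from $\Omega$. Set $P_w(\mathit{tag}):=0$. Inner products between rotor functions are still taken over $\Omega$.

For $w\in[k]\times\mathbb Z_T$, $a\in\mathbb Z_N$, and $h\in(0,1]$, define $f_{w,a,h}(c,b,y)=+1$ if $y>h$. If $y\le h$, its value is

- $(-1)^{a+b}$ when $c=\mathit{split}$;
- $-1$ when $c=\mathit{flip}$;
- for all other $c$, $+1$ if $(a+b)\bmod N<N(1+P_w(c))/2$, and $-1$ otherwise.

Let $n=\lceil\ln(1/\delta)/\ln r\rceil$ and $h_t=\min\{1,r^{t-n}\}$. Since $r\le2$, we have $\delta/2\le h_0\le\delta$. Define

$$f^t_{(i,a)}:=f_{(i,\,t\bmod T),\,a,\,h_t},$$

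and let $\mathcal F$ be the finite set of all these hypotheses. For fixed $w$ and $a$, varying $h$ produces at most $d+1$ labelings of any $d$ inputs. A shattered set of size $d$ therefore satisfies $2^d\le kTN(d+1)$, which gives the bound on the VC dimension.

Part 1 holds because all initial beliefs agree when $y>h_0$. For Part 3, assign agents to camps by the parity of $a$. Once $h_t=1$, agents in different camps disagree whenever $c=\mathit{split}$, and agents in the same camp agree whenever $c\in\{\mathit{split},\mathit{flip}\}$.

For Part 2, fix an agent $(i,a)$ and a time $t$. Write $h=h_t$, $h^+=h_{t+1}\le rh$, and $w=(i,t+1)$. Her current belief is $f^\circ:=f^t_{(i,a)}$, and her intended choice is $f^+:=f_{w,a,h^+}$. The error of a hypothesis $f$ is

$$\tfrac12\big(1-(1-\beta)\langle f,\bar f\rangle-\beta\langle f,f^\circ\rangle\big),\qquad\text{where }\ \bar f:=\frac1N\sum_{j,a'}W_{ij}f^t_{(j,a')}. \tag{5}$$

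For $y>h$ we have $\bar f=1$. For $y\le h$, $\bar f$ equals $0$ on *split* and *tag*, $-1$ on *flip*, and $Q_w$ on $\Omega$. Hence, for $f=f_{w',a',h'}\in\mathcal F$,

$$\langle f-1,\bar f\rangle=\min\{h,h'\}\,B_{w'}-\max\{h'-h,0\}\,K_{w'}, \tag{6}$$

where

$$B_{w'}:=4\kappa+\kappa\langle P_{w'}-1,Q_w\rangle\ge2\kappa,\qquad K_{w'}:=1+\kappa+\kappa\langle1-P_{w'},1\rangle\in[1,2].$$

In particular, $\langle f^+-1,\bar f\rangle\ge hB_w-2(r-1)h$. We claim that

$$\langle f^+-f,\bar f\rangle\ge\kappa(r-1)h\qquad\text{whenever }(w',h')\ne(w,h^+). \tag{7}$$

There are four cases.

- If $w'\ne w$, Equation (4) gives $B_{w'}\le B_w-\kappa\eta$. The left side of Equation (7) is at least $h(\kappa\eta-2(r-1))\ge(r-1)h$.
- If $w'=w$ and $h'>h^+$, then $h'\ge rh^+$. The left side is $(h'-h^+)K_w\ge(r-1)h$.
- If $w'=w$, $h'<h^+$, and $h=1$, then $h'\le1/r$. The left side is at least $2\kappa(1-1/r)\ge\kappa(r-1)$.
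- If $w'=w$, $h'<h^+$, and $h<1$, then $h'=h_s$ for some $s\le t+1-T$, so $h'\le r^{1-T}h$. Bernoulli's inequality and $(T-1)(r-1)\le1$ give $1-r^{1-T}\ge(T-1)(r-1)/2$. The left side is at least $(\kappa(T-1)-2)(r-1)h\ge(r-1)h$, because $\kappa T\ge4$.

This proves Equation (7). Moreover, $\langle f-f^+,f^\circ\rangle\le2\Delta(f^+,f^\circ)\le2h^+\le4h$. Since $\kappa(r-1)=16\beta_0$ and $\beta\le\beta_0\le1/2$, Equation (5) shows that any such $f$ has error larger than that of $f^+$ by at least $\frac12(8\beta_0h-4\beta h)\ge2\beta h$.

It remains to consider $f=f_{w,a',h^+}$ with $a'\ne a$. By Equation (6), only the term $\langle f,f^\circ\rangle$ in Equation (5) can depend on $a'$. Condition on $c$ and $y$. If $y>h$, the conditional correlation with $f^\circ$ does not depend on $a'$. If $y\le h$, the set $\{b:f=1\}$ has a size independent of $a'$. When $a'=a$, it contains or is contained in $\{b:f^\circ=1\}$, so this choice maximizes the conditional correlation.

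On *tag*, the two sets are equal when $a'=a$, and otherwise differ in at least two elements. Thus $\langle f^+-f,f^\circ\rangle\ge4\kappa h/N$. In all cases the excess error is at least $2\beta\kappa h/N\ge\beta\gamma\delta/(4N)$. ∎

We next examine networks that lack long rotors. Below, $\iota=\sqrt{-1}$.

**Lemma 4.5.** *Suppose that, for infinitely many $T$, the network $W$ has no rotor of period $T$. Then there is a probability distribution $\lambda_{il}(s)$ on triples $(i,l,s)\in[k]^2\times\mathbb Z$, with $\lambda_{ii}(0)=0$, such that*

$$\operatorname{Re}\sum_{i,l,s}\lambda_{il}(s)\,(v_i-z^sv_l)\,z\,\overline{(W\mathbf v)_i}\le0\qquad\text{for all }\mathbf v\in\mathbb C^k\text{ and }|z|=1, \tag{8}$$

*and*

$$\sum_{i,l,s}\lambda_{il}(s)(s+1)^2\le1. \tag{9}$$

*Proof.* Fix such a $T\ge3$. For a real array $p$ on $[k]\times\mathbb Z_T$, let $(Ap)_{i,t}=\sum_jW_{ij}p_{j,t-1}$. Let $\Psi(p)$ be the vector with coordinates $(p_w-p_{w'})(Ap)_w$, indexed by ordered pairs $w\ne w'$.

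A convex combination of vectors $\Psi(p)$, with $\|p\|_\infty\le1$, that has all coordinates positive would define a rotor. Their convex hull is therefore disjoint from the open positive orthant. By separation and homogeneity, there is a nonzero $\lambda\ge0$ with $\lambda\cdot\Psi(p)\le0$ for all real $p$.

Averaging over time shifts, we may assume that the weight of the pair $((i,t),(l,t+s))$ is a number $\lambda^T_{il}(s)$ independent of $t$. Normalize these numbers to sum to one, and represent $s$ by the integer with $-T/2<s+1\le T/2$. Adding the inequalities for the real and imaginary parts of $p_{i,t}=v_iz^t$ proves Equation (8) for $\lambda^T$ whenever $z^T=1$.

For $\mathbf v=\mathbf 1$ and $z=e^{\iota\theta}$, Equation (8) reads

$$\sum_{i,l,s}\lambda_{il}(s)\big(1-\cos((s+1)\theta)\big)\le1-\cos\theta. \tag{10}$$

Take $\theta=2\pi/T$ and use $2\varphi^2/\pi^2\le1-\cos\varphi\le\varphi^2/2$ for $|\varphi|\le\pi$. This gives $\sum\lambda^T_{il}(s)(s+1)^2\le3$. The distributions $\lambda^T$ are thus tight, and a subsequence converges in total variation to a distribution $\lambda$.

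Approximating any $z$ by $T$-th roots of unity along this subsequence proves Equation (8) for $\lambda$. Dividing Equation (10) by $\theta^2$ and letting $\theta\to0$ gives Equation (9), by Fatou's lemma. ∎

The certificate $\lambda$ prescribes comparisons between community $i$'s choice and community $l$'s belief at a time offset of $s$. The proof of Theorem 3.1 used the comparisons with $l=\tau(i)$ and $s=-2$. The next lemma shows that more elaborate comparisons certify no additional networks.

**Lemma 4.6.** *If a network $W$ admits a distribution $\lambda$ as in Lemma 4.5, then $W$ is balanced.*

*Proof.* From now on, an *array* is a finite sum of complex functions on $[k]\times\mathbb Z$ of the form $p_{i,t}=v_iz^t$, with $|z|=1$. Give arrays the inner product

$$\langle p,p'\rangle:=\lim_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\sum_ip_{i,t}\overline{p'_{i,t}} .$$

They form an orthogonal direct sum of copies of $\mathbb C^k$, one for each $z$. Define

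$$(Ap)_{i,t}:=\sum_jW_{ij}p_{j,t-1},\qquad(Lp)_{i,t}:=\sum_{l,s}\lambda_{il}(s)(p_{i,t}-p_{l,t+s}).$$

Both operators preserve each summand, so they have adjoints. Equation (8) says that $\operatorname{Re}\langle Lp,Ap\rangle\le0$ for every array $p$. A semidefinite operator annihilates every vector on which its quadratic form vanishes, so

$$\operatorname{Re}\langle Lp,Ap\rangle=0\quad\Longrightarrow\quad L^*Ap+A^*Lp=0. \tag{11}$$

Form an undirected graph on $[k]\times\mathbb Z$ by joining $(i,t)$ to $(l,t+s)$ whenever $\lambda_{il}(s)>0$. Time shifts permute its connected components. Call an array *flat* if it is constant on each component.

**Claim 4.7.** *We have $\operatorname{Re}\langle Lp,p\rangle\ge0$, with equality exactly when $p$ is flat. If $p$ is flat, then $Lp=L^*p=0$ and $Ap$ is flat.*

*Proof of Claim.* Since $L\mathbf 1=0$ and $A\mathbf 1=\mathbf 1$, Equation (11) gives $L^*\mathbf 1=0$. Equivalently,

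$$\sum_{l,s}\lambda_{il}(s)=\sum_{l,s}\lambda_{li}(s)\qquad\text{for all }i. \tag{12}$$

Consequently $\operatorname{Re}\langle Lp,p\rangle$ is the time average of $\frac12\sum_{i,l,s}\lambda_{il}(s)|p_{i,t}-p_{l,t+s}|^2$. A trigonometric polynomial with zero mean square vanishes identically, which proves the first assertion.

If $p$ is flat, then $Lp=0$. Positive semidefiniteness gives $(L+L^*)p=0$, and so $L^*p=0$. Equation (11) gives $L^*Ap=0$. Hence $\langle LAp,Ap\rangle=0$, and $Ap$ is flat. ∎

**Claim 4.8.** *Each component has at most one vertex at any given time.*

*Proof of Claim.* Suppose that $(i,t)$ and $(l,t)$ are connected, and let $Y=\{\mathbf v:v_i=v_l\}$. If the array $(v_jz^t)_{j,t}$ is flat for some $z$, then $\mathbf v\in Y$. We show that $Y$ contains the range of $W$.

Let $\mathbf v$ be a generalized eigenvector of $W$ for an eigenvalue $\zeta\ne0$. Take $z=\zeta/|\zeta|$, so that a power of $A-|\zeta|$ annihilates $(v_jz^t)$. If $(A-|\zeta|)p$ is flat, then $L^*$ annihilates it, and so

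$$0\ge\operatorname{Re}\langle Lp,Ap\rangle=|\zeta|\operatorname{Re}\langle Lp,p\rangle .$$

Thus $p$ is flat too. By descending induction, $(v_jz^t)$ is flat and $\mathbf v\in Y$.

For the eigenvalue zero, suppose that $A^2p$ is flat, and let $p'=Ap$. Then $L^*Ap'=0$, so Equation (11) gives $A^*Lp'=0$. It follows that $\langle Lp',p'\rangle=\langle A^*Lp',p\rangle=0$, so $Ap$ is flat. Taking $z=1$, descending induction shows that $W\mathbf v\in Y$ whenever a power of $W$ annihilates $\mathbf v$.

The vectors that we have placed in $Y$ span the range of $W$. Rows $i$ and $l$ of $W$ therefore coincide, and so $i=l$. ∎

In particular, $\lambda$ puts no mass on $s=0$. Let $\mu_i:=-\sum_{l,s}\lambda_{il}(s)\,s$. Expanding Equation (9) now gives

$$\sum_i\mu_i\ge\frac12\sum_{i,l,s}\lambda_{il}(s)s^2>0. \tag{13}$$

**Claim 4.9.** *There is $q\ge1$ such that every component is invariant under a time shift by $q$.*

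*Proof of Claim.* Call community $i$ *periodic* if $(i,0)$ is connected to $(i,q)$ for some $q\ge1$. Every component in which $i$ occurs is then invariant under this shift, so all communities occurring in it are periodic. It suffices to show that the set $U$ of nonperiodic communities is empty, and then take a common multiple of the periods.

A component that meets $U\times\mathbb Z$ is contained in that set, and contains each community at most once. Choose one such component from each orbit under time shifts. Every $i\in U$ occurs exactly once in the chosen components, say at time $o_i$. Then $t-o_i$ is constant on each component in $U\times\mathbb Z$.

If $U=[k]$, then $s=o_l-o_i$ whenever $\lambda_{il}(s)>0$. Equation (12) gives $\sum_i\mu_i=0$, contradicting Equation (13).

Otherwise, fix any $l\notin U$. For $|z|=1$, the array $p_{i,t}=z^{t-o_i}\,\mathbb I(i\in U)$ is flat, and therefore so is $Ap$. Thus

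$$(Ap)_{l,t}=z^{t-1}\sum_{j\in U}W_{lj}z^{-o_j}$$

is periodic in $t$, and must vanish when $z$ is not a root of unity. Letting such $z$ tend to $1$ gives $\sum_{j\in U}W_{lj}=0$. Since this holds for all $l\notin U$ and $W$ is irreducible, $U$ is empty. ∎

There are therefore finitely many components, and their indicator functions are flat arrays. By Claim 4.7, $A\mathbf 1_{C'}$ takes a single value $\hat A(C,C')$ on each component $C$. The matrix $\hat A$ is stochastic and represents $A$ on flat arrays.

It is also irreducible. Indeed, given $(i,t)\in C$, choose $n$ such that $W^n$ has positive entries and $C'$ has a vertex at time $t-n$. Then $\hat A^n(C,C')=(A^n\mathbf 1_{C'})_{i,t}>0$.

Define

$$\nu_C:=\frac1q\sum_{(i,t)\in C,\ 0\le t<q}\mu_i .$$

**Claim 4.10.** *For all components $C,C'$, we have $\nu_C>0$ and $\nu_C\hat A(C,C')=\nu_{C'}\hat A(C',C)$.*

*Proof of Claim.* Let $c$ be a flat array with values $c_C\in\mathbb C$, and put $p_{i,t}=c_{i,t}e^{\iota\theta t}$. By flatness and Equation (9),

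$$(Lp)_{i,t}=p_{i,t}\sum_{l,s}\lambda_{il}(s)(1-e^{\iota\theta s})=p_{i,t}\big(\iota\theta\mu_i+O(\theta^2)\big).$$

Also $(Ap)_{i,t}=e^{\iota\theta(t-1)}(Ac)_{i,t}$. Therefore

$$\langle Lp,Ap\rangle=\iota\theta\sum_{C,C'}\nu_C\hat A(C,C')\,c_C\overline{c_{C'}}+O(\theta^2).$$

The real part is nonpositive for both signs of $\theta$, so the sum is real for every $c$. Taking $c=\mathbf 1_C+\iota\mathbf 1_{C'}$ gives the claimed symmetry.

Summing that identity over $C$ gives $\nu\hat A=\nu$. By irreducibility, $\nu$ is a multiple of a positive vector. The multiple is positive because $\sum_C\nu_C=\sum_i\mu_i>0$. ∎

We can now find $\tau$. Let $C$ contain $(i,t)$, choose $j$ with $W_{ij}>0$, and let $C'$ contain $(j,t-1)$. Then $\hat A(C,C')>0$, so Claim 4.10 gives $(A\mathbf 1_C)_{j,t-1}=\hat A(C',C)>0$. Hence $C$ contains a vertex $(\tau(i),t-2)$. By Claim 4.8 and shift invariance, $\tau$ is well defined, independent of $t$, and injective.

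Shifting a component does not change $\nu_C$. We may therefore write $\nu_i$ for its value on the component of $(i,t)$, and we have $\nu_{\tau(i)}=\nu_i$. For arbitrary $i$ and $j$, apply Claim 4.10 to the components of $(i,t)$ and $(j,t-1)$. By Claim 4.8, it becomes

$$\nu_iW_{ij}=\nu_jW_{j\tau(i)}.$$

Summing over $j$ shows that the positive vector $(\nu_i)$ is stationary for $W$, and hence proportional to $\pi$. This is Equation (1). ∎

*Proof of Theorem 4.3.* By Lemmas 4.5 and 4.6, an unbalanced network has rotors of all sufficiently large periods. Fix one with $T\ge16/\gamma$. Its margin remains positive under small perturbations, so we may take its values to be rational. Apply Lemma 4.4 with $N$ equal to twice a common denominator. ∎

Together, Theorems 3.1 and 4.3 give the promised characterization.

**Corollary 4.11.** *Let $\beta=0$. A network $W$ is balanced if and only if there is a constant $K$ such that $\mathrm{Pol}_t\le K\cdot\mathrm{Pol}_0$ for all $N$, all instances, all trajectories, and all $t$. If $W_{ii}>W_{ij}$ for all $i\neq j$, this holds if and only if $W$ is reversible.*

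*Proof.* The trajectories of Theorem 4.3 go from $\mathrm{Pol}_0\le\delta$ to $\mathrm{Pol}_t\ge(1-\gamma)/2$. With Theorem 3.1, this proves the first assertion. For the second, Equation (1) with $j=i$ gives $W_{ii}=W_{i\tau(i)}$, which forces $\tau(i)=i$. ∎

Thus, among communities that each listen most to themselves, a single triangle with $W_{ij}W_{jl}W_{li}\ne W_{il}W_{lj}W_{ji}$ makes runaway polarization possible. The size of the discrepancy does not matter.

### 4.3 Lower Bound

How quickly can the split occur? For the network of Example 4.2, our construction has the optimal dependence on both $\epsilon$ and $\delta$.

**Theorem 4.12.** *Fix $\gamma\in(0,1)$. On $W^\epsilon$, the conclusion of Theorem 4.3 holds with twelve agents, a VC dimension bound depending only on $\gamma$, and $\beta_0\le\epsilon/4$, and the camps form within $O(\epsilon^{-1}\ln(2/\delta))$ rounds. Conversely, for any $N$, any instance, and any $\beta\le\epsilon/4$, a trajectory on $W^\epsilon$ with $\mathrm{Pol}_0\le\delta$ and $\mathrm{Pol}_t\ge(1-\gamma)/2$ has*

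$$t\ge\frac1{12\epsilon}\ln\frac{1-\gamma}{2\delta}.$$

*Proof.* Apply Lemma 4.4 to Example 4.2 with $N=4$ and $T=4\lceil4/\gamma\rceil$. Then $r-1=\gamma\epsilon/(24T)$, which gives the first assertion.

The matrix $W^\epsilon$ is circulant, with eigenvalues $1$ and $\pm\iota\sqrt3\,\epsilon$. By Equation (3), $\sigma(M)\le2\epsilon<2/3$. Lemma 3.2 therefore gives

$$\mathrm{Pol}_{t+1}\le\frac{1+\sigma(M)}{1-\sigma(M)}\,\mathrm{Pol}_t\le e^{12\epsilon}\,\mathrm{Pol}_t ,$$

and the second assertion follows by iterating. ∎

## 5 DISCUSSION

The similarity of people's sources and the balance of their attention play different roles. Similarity limits how much polarization can grow in one round. Balance determines whether that growth can accumulate without bound. The twelve agents of Theorem 4.12 see almost identical information at all times, and still go from near-unanimity to two opposed camps.

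Theorem 4.3 is a worst-case result, and its hypothesis class is designed for the network. Limited expressiveness is essential to the mechanism: agents who could choose any function would never begin to dispute inputs on which they all agree. As in judgment aggregation [5], the difficulty arises because positions on different issues must be adopted together.

Two questions remain open. First, does runaway polarization occur for a familiar class, such as sparse linear separators or shallow decision trees? Second, our characterization allows the community size to depend on the network. Which networks are safe when each community is a single agent?

## REFERENCES

[1] G. Ben Zvi, E. Leizerovich, and N. Talmon. 2021. Iterative deliberation via metric aggregation. arXiv:2108.00314.

[2] F. Chierichetti, J. Kleinberg, and S. Oren. 2013. On discrete preferences and coordination. In *Proceedings of the 14th ACM Conference on Electronic Commerce*.

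[3] P. Dandekar, A. Goel, and D. T. Lee. 2013. Biased assimilation, homophily, and the dynamics of polarization. *PNAS* 110, 15.

[4] M. H. DeGroot. 1974. Reaching a consensus. *Journal of the American Statistical Association* 69, 118–121.

[5] U. Endriss. 2016. Judgment aggregation. In *Handbook of Computational Social Choice*. Cambridge University Press.

[6] E. Goles and J. Olivos. 1980. Periodic behaviour of generalized threshold functions. *Discrete Mathematics* 30, 187–189.

[7] B. Goujaud, A. Taylor, and A. Dieuleveut. 2023. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[8] N. Haghtalab, M. O. Jackson, and A. D. Procaccia. Polarization through the lens of learning theory. Manuscript. A later version appeared as Belief polarization in a complex world: A learning theory perspective, *PNAS* 118, 19 (2021).

[9] A. Kharitenko and C. W. Scherer. 2022. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992.

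[10] W. Mei, F. Bullo, G. Chen, J. Hendrickx, and F. Dörfler. 2019. Rethinking the micro-foundation of opinion dynamics: Rich consequences of the weighted-median mechanism. arXiv:1909.06474.

[11] S. Poljak and D. Turzík. 1986. On an application of convexity to discrete systems. *Discrete Applied Mathematics* 13, 27–32.

[12] S. Shalev-Shwartz and S. Ben-David. 2014. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

[13] D. Schkade, C. R. Sunstein, and R. Hastie. 2007. What happened on Deliberation Day? *California Law Review* 95, 915–940.

[14] G. Zames and P. L. Falb. 1968. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control* 6, 89–108.
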